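# Queues, Path-Width and the Complexity of Timed Systems of Bounded Tree-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akshay, Gastin, Jugé and Krishna decide in exponential time whether a timed system $\mathcal S$ with stacks and queues has a feasible run of tree-width at most $k$, with $k$ and the constants in unary. This is optimal when a stack is present. We settle the case without stacks. With two queues, the problem is EXPTIME-complete even without clocks, and for no $\varepsilon>0$ can it be solved in time $(|\mathcal S|+k)^{O(k^{1-\varepsilon})}$. With one queue, or with any number of queues and fixed $k$, it is PSPACE-complete. Our upper bounds allow diagonal constraints, clock renamings and binary constants.

These results come from comparing two widths. A run with $q\ge1$ queues, no stack and tree-width $k$ has path-width $(2qk)^{O(k)}$, whereas one stack gives unbounded path-width at tree-width 2. For one queue the bound drops to $O(k)$. For two queues we construct runs of path-width $2^{\Omega(k/\log^2k)}$.

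## 1 Introduction

Real-time programs often combine clocks with unbounded storage, such as a call stack or message queues. One queue already makes emptiness undecidable, so verification has to restrict the runs that it inspects. A general way to do so is to draw a run as a graph, with an edge between consecutive events and an edge from each write to the matching read. One then inspects only the runs whose graph has tree-width at most $k$.

Akshay, Gastin, Jugé and Krishna [3] showed that this restriction accommodates rich timing features. They obtain a single exponential-time emptiness algorithm for all combinations of stacks and queues, and observe that it is optimal for one stack.

That lower bound says nothing about queues. A stack can traverse the computation tree of an alternating machine, which has exponential height, in a run of tree-width 2. A queue naturally traverses the tree breadth-first, and the tree-width then grows with the height. One may therefore hope that queues are easier. We determine exactly when they are. In the table, each problem is complete for the class shown, and the bold entries are new.

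| Data structures | fixed $k\ge2$ | $k$ in the input, in unary |
|---|---|---|
| none | PSPACE | PSPACE |
| one queue, no stack | **PSPACE** | **PSPACE** |
| two or more queues, no stack | **PSPACE** | **EXPTIME** |
| at least one stack | EXPTIME | EXPTIME |

Our first contribution is the lower bound for two queues (Section 3). We show that two queues can traverse a binary tree of height $h$ within tree-width $O(\log h\,(\log\log h)^2)$. Besides EXPTIME-hardness, this gives an unconditional lower bound on the exponent in the running time.

Our second contribution is a converse (Section 4). Without stacks, bounded tree-width implies bounded path-width. Our bound is polynomial in the number $q$ of queues for fixed $k$. Its logarithm is optimal up to a polylogarithmic factor in $k$ when $q=2$, and up to a constant factor when $q\ge k^2$ and $k$ is large.

Our third contribution turns these bounds into polynomial-space algorithms (Section 5). We also find a case where timing makes the problem easier (Section 6). If time strictly increases and every message is read after a prescribed integer delay, the problem is in PSPACE for any number of stacks and queues, with $k$ in the input.

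**Related work.** Tree-width was brought to untimed systems with storage by Madhusudan and Parlato [12]. Aiswarya, Gastin and Narayan Kumar [2] developed the related split-width method. It is well known in that setting that word automata, and so polynomial space, suffice when decompositions are *assumed* to be path-like. Our question is when this assumption holds automatically. Tree automata for timed runs appear in [4, 5]. All earlier EXPTIME lower bounds that we know for these emptiness problems use a stack.

Our construction starts from the van Emde Boas order of a tree [13]. Trading many queues for logarithmically many subdivisions is an idea of Dujmović and Wood [10]. Here the edges between consecutive events count towards the tree-width, and controlling them is the main difficulty. Lemma 8 is a variant of an argument of Groenland, Joret, Nadara and Walczak [11]. Our treatment of time adapts the residues and ordered fractional parts of [3].

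## 2 Preliminaries

**Timed systems with data structures.** We use the model of [3], including its clock renamings and finite message alphabets. A system $\mathcal S$ is a finite automaton with finitely many clocks, stacks and queues. A message consists of a letter and an age. Clocks and ages grow at rate 1. Each transition

- performs at most one operation, which writes or reads a given letter on a stack or a queue;
- checks a conjunction of constraints $z\bowtie\beta$ and $z-z'\bowtie\beta$, where $z,z'$ are clocks or the age of the message being read, and ${\bowtie}\in\{<,\le,=,\ge,>\}$;
- sets each clock, and the age of the message being written, to $0$ or to the value of some such $z$.

The constants $\beta$ are natural numbers smaller than $M$, written in binary. The first transition only resets all clocks. A system is *untimed* if it has no clocks and no constraints.

A *run* is a path from the initial state to a final state whose operations are executable and leave all data structures empty. Its positions are called *events*. It is *feasible* if some non-decreasing time-stamping $\mathsf{ts}$ of its events satisfies all constraints.

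**Graphs of runs.** The graph of a run has the events as vertices. A *successor edge* joins consecutive events, and a *data edge* joins each write to the matching read. This graph is connected and has degree at most 3. Two edges $\{u,v\}$ and $\{u',v'\}$ are *nested* if $u<u'<v'<v$. A *$q$-queue graph* is a path together with a matching of data edges, coloured with $q$ colours so that no two edges of one colour are nested. Runs with $q$ queues and no stack have such graphs.

The *bounded emptiness problem* takes $\mathcal S$ and $k\ge1$, with $k$ in unary. It asks whether some feasible run of $\mathcal S$ has a graph of tree-width at most $k$.

**Path-width and cutwidth.** Let $\mathsf P(q,k)$ be the supremum of the path-widths of $q$-queue graphs of tree-width at most $k$. Let $B_h$ be the complete binary tree whose nodes are the binary words of length at most $h$. A graph with a $B_h$ minor has path-width at least $\lceil h/2\rceil$ (see [11]).

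An edge *leaves* a set if exactly one of its ends is in the set. The *cutwidth* $\mathsf{cw}(G)$ is the least $b$ such that, in some ordering of the vertices, every prefix is left by at most $b$ edges. This ordering need not be the order of the run. Path-width is at most cutwidth. For a set $X$ of vertices, $\mathsf{cw}(X)$ refers to the induced subgraph. Adding a vertex of degree at most 3 increases cutwidth by at most 3.

**Lemma 1.** *Let $Q_1,\dots,Q_m$ partition the vertices of $G$. If each $Q_1\cup\dots\cup Q_i$ is left by at most $c$ edges, then $\mathsf{cw}(G)\le2c+\max_i\mathsf{cw}(Q_i)$.*

*Proof.* Concatenate optimal orderings of the pieces. An edge leaving a prefix that ends in $Q_i$ lies inside $Q_i$, or leaves $Q_1\cup\dots\cup Q_{i-1}$, or leaves $Q_1\cup\dots\cup Q_i$. ∎

**Elimination trees.** An *elimination tree* of a connected graph is a rooted tree on its vertices in which every edge of the graph joins an ancestor to a descendant. The *cone* $V_v$ consists of $v$ and its descendants. The *width* is the largest number of neighbours that a cone has outside itself. It is standard that the least possible width is the tree-width, and that it is attained by a tree whose cones are connected.

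Two cones are either comparable for inclusion, or disjoint and non-adjacent. For the graph of a run and a tree of width at most $k$, each cone is left by at most $3k$ edges and is a union of at most $k+1$ intervals of events.

## 3 Lower bounds for systems with queues

### 3.1 The first main result: two queues are hard

**Theorem 2.** *For untimed systems with two queues and no stack, bounded emptiness is EXPTIME-hard. For no $\varepsilon>0$ can it be decided in time $(|\mathcal S|+k)^{O(k^{1-\varepsilon})}$.*

**Theorem 3.** *For all sufficiently large $k$, we have $\mathsf P(2,k)\ge2^{\Omega(k/\log^2k)}$, and $\mathsf P(q,k)\ge q^{\Omega(k)}$ whenever $q\ge k^2$.*

We proceed in two steps. We first order a binary tree so that its edges fit in few queues and each subtree occupies few intervals. We then turn this order into a run.

### 3.2 Laying out a binary tree

**Definition 4.** A *$(c,m,w)$-layout* of $B_h$ consists of the following.

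1. A rooted tree $H$, obtained by replacing each node $x$ by a path of at most $m$ vertices, said to be *owned* by $x$. The last vertex of this path is joined to the first vertices of the paths of the children of $x$.
2. A linear order on the vertices of $H$. For each node $v$, the set $D_v$ of vertices owned by $v$ and its descendants must be a union of at most $w$ intervals.
3. A colouring of the edges of $H$ with $c$ colours. Two edges of one colour must be neither adjacent nor nested.

**Proposition 5.** *Let $s\ge1$ and $\ell=2^s$. Then $B_{2^\ell-1}$ has a $(7,\,2s+2,\,O(\ell s^2))$-layout.*

The van Emde Boas order lists the top half of the tree and then the subtrees below it, each recursively. Its $\ell$ levels of recursion give each subtree $O(\ell)$ intervals, but each level needs its own colours. To save colours, we sort the ends of the edges by level, one bit at a time. To keep the intervals few, we sort by each bit only inside suitably small blocks.

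*Proof.* For a node $x$ and $0\le j\le\ell$, let $x[j]$ be the longest prefix of $x$ whose length is a multiple of $2^j$. Thus $x[\ell]$ is empty and $x[0]=x$. The nodes with a common value of $x[j]$ form a *$j$-block*, which is a complete binary tree of height $2^j-1$.

An *item* is a pair $(x,e)$ with $e\in\{0,1\}$. Its *level* is the largest $\lambda<\ell$ such that $2^\lambda$ divides $|x|+e$. Write $\lambda$ with $s$ bits $\lambda_1\cdots\lambda_s$, most significant first. The first $i$ bits confine $\lambda$ to a range $[a_i,b_i)$ of length $\ell/2^i$, with $[a_0,b_0)=[0,\ell)$.

The *$0$-key* of the item is the sequence
$$x[\ell],\ x[\ell-1],\ \dots,\ x[0],\ e .$$
For $1\le t\le s$, the *$t$-key* is obtained from the $(t-1)$-key by inserting $\lambda_t$ just after $x[b_{t-1}]$ and any bits already placed there. Since $b_0\ge b_1\ge\dots>\lambda$, the bits appear in order and all precede $x[\lambda]$.

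The place of each bit is determined by the earlier bits. So two $t$-keys with a common prefix continue with entries of the same kind. We order keys lexicographically, comparing words first by length and then lexicographically. *Row $t$* is a copy of all items, sorted by $t$-key. The vertices of $H$ are the rows $0,1,\dots,s$, concatenated in this order.

The path of a node $x$ visits $(x,0)$ in rows $s,s-1,\dots,0$, and then $(x,1)$ in rows $0,1,\dots,s$. It has $2s+2$ vertices. The remaining edges join $(x,1)$ to $(x0,0)$ and $(x1,0)$ in row $s$.

*Colours between rows.* Two items with the same bit $\lambda_t$ have the same order in rows $t-1$ and $t$. This is clear if their $(t-1)$-keys first differ before both insertion points. Otherwise the keys agree up to one of the insertion points. They then share their first $t-1$ bits, so the same bit is inserted at the same place.

Give the edge of an item between rows $t-1$ and $t$ the colour $(t\bmod2,\lambda_t)$. Edges of one colour and the same $t$ are not nested, as just shown. Edges of one colour and different $t$ span disjoint intervals. This uses four colours.

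*Colours inside rows.* In row 0, the items $(x,0)$ and $(x,1)$ are consecutive, so one colour suffices.

In row $s$, colour the edge from $(x,1)$ to $(xc,0)$ according to $c\in\{0,1\}$. Its ends have the same level $\lambda$. As $0<|x|+1<2^\ell$, the number $|x|+1$ is an odd multiple of $2^\lambda$, so $x$ and $xc$ lie in the same $(\lambda+1)$-block. The items of level $\lambda$ in this block are those with a given key prefix. They therefore form an interval, and edges with different levels or blocks span disjoint intervals.

For a fixed level and block, all the parents $x$ have the same length. The items $(x,1)$ appear in lexicographic order, followed by the items $(xc,0)$ in lexicographic order. So these edges are not nested. We have used seven colours, and adjacent edges have different colours.

*Intervals.* Fix a node $v$ and a row $t$. A *break* is a pair of consecutive items in this row, exactly one of which is in $D_v$. It suffices to show that there are $O(\ell s)$ breaks.

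Consider a break and the longest common prefix $\kappa$ of its two keys. Let $x[j]$ be the last word in $\kappa$, and let $i$ be the number of bits $\lambda_1,\dots,\lambda_i$ in $\kappa$. The $j$-block rooted at $x[j]$ contains a descendant of $v$ and a non-descendant. Hence $x[j]=v[j]$, this word is a proper prefix of $v$, and $j\ge1$. In particular, $\kappa$ is determined by $j$ and its $i$ bits. Moreover,
$$j\le a_i+2\ell/2^i .$$
This is trivial for $i=0$. For $i\ge1$, the prefix $\kappa$ contains $x[b_{i-1}]$, so $j\le b_{i-1}\le a_i+2\ell/2^i$. We distinguish two cases.

- *Case $j>a_i$.* For each $i$ there are $2^i$ choices of bits and at most $2\ell/2^i$ choices of $j$. This leaves at most $2\ell(s+1)$ prefixes $\kappa$. For each of them, group the items whose key starts with $\kappa$ by their next entry. The break lies between two consecutive groups.

  If the next entry is a bit, there are at most two groups. Otherwise it is a word $u=x[j-1]$. The groups where $v$ is a prefix of $u$ are consecutive and lie inside $D_v$. Every other group is disjoint from $D_v$, except possibly the one with $u=v[j-1]$. So each $\kappa$ accounts for at most four breaks.

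- *Case $j\le a_i$.* All $t$ bits precede $x[a_i]$, so $i=t$. Both items belong to the set $I$ of items whose level is in $[a_t,b_t)$ and whose node is in the $a_t$-block of $v$. This set is given by a key prefix, so it is an interval.

  For $(x,e)\in I$, the number $|x|+e$ is a multiple of $2^{a_t}$. So $I$ lists at most one item at the root of the block, followed by items at leaves of the block in lexicographic order. The node $v$ is not the root of the block, so $D_v\cap I$ is an interval. Each of the $2^t\le\ell$ ranges thus accounts for at most two breaks.

There are at most $8\ell(s+1)+2\ell$ breaks in each of the $s+1$ rows. ∎

### 3.3 From layouts to runs

**Lemma 6.** *Suppose that every vertex of a graph is owned by a node of $B_h$, that each node owns at most $m$ vertices, and that each set $D_v$ is left by at most $c$ edges. Then the tree-width is at most $m+6c$.*

*Proof.* Put in the bag of $v$ the vertices that it owns and the ends of all edges leaving $D_v$, $D_{v0}$ or $D_{v1}$. An edge whose ends have different owners puts its ends in exactly the bags on the path between these owners. So the bags form a tree decomposition. ∎

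*Proof of Theorem 2.* Alternating linear space equals $\mathrm{DTIME}(2^{O(n)})$ [9], which contains EXPTIME-complete languages. Fix an alternating linear-space machine in which each non-halting configuration has two successors. On a given input, its configurations are words of some length $n$, linear in the length of the input.

Call a triple $(C,C_0,C_1)$ of configurations a *step* in each of these cases:

- $C$ is universal, with successors $C_0$ and $C_1$;
- $C$ is existential, and $C_0=C_1$ is one of its successors;
- $C$ is accepting, and $C_0=C_1=C$.

A finite automaton recognises steps by reading the three words in parallel.

*A system with seven queues.* The system $\mathcal S_7$ works in *phases*. For each phase it chooses one of four roles.

| Role | Ports | Check |
|---|---|---|
| root | one child port | it carries the initial configuration |
| copy | one parent port, one child port | they carry the same word |
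| branch | one parent port, two child ports | they carry a step |
| leaf | one parent port | it carries an accepting configuration |

It assigns distinct queues to the ports, and decides for each port whether to write or to read. It then processes $n$ letters per port, in parallel, and performs the check. Each written letter is tagged with the kind of its port, and may only be read by a port of the other kind. The control requires exactly one root phase. The system has size polynomial in $n$.

A phase moves exactly $n$ letters on each queue that it uses. So in any run, every child port is matched with one parent port carrying the same word, and conversely. Every phase except the root has exactly one parent. The phases reachable from the root therefore form a finite tree, which witnesses that the machine accepts.

Conversely, suppose that the machine accepts. It has an accepting computation tree of height less than $2^\ell$, for a power of two $\ell=2^s=O(n)$. So we can label each node $x$ of $B_{2^\ell-1}$ by a configuration $C_x$, with the initial one at the root, steps at the inner nodes and accepting ones at the leaves.

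Take the layout of Proposition 5 and perform one phase per vertex of $H$, in order. The edges inside the path of $x$, and the edge entering it, carry $C_x$. An edge of colour $i$ is written to queue $i$ at its earlier end and read at its later end. By condition 3 of Definition 4, this is a run.

*A system with two queues.* The system $\mathcal S_2$ has queues $d,d'$ and makes eight passes. In pass 0, it guesses a path of $\mathcal S_7$ from the initial state to a final state. It writes the operations of this path to $d$, followed by an end marker.

In pass $i\in\{1,\dots,7\}$, it reads this sequence from $d$, and writes it back if $i<7$. Meanwhile it executes on $d'$ the operations that concern queue $i$. It ends the pass by testing that $d'$ is empty, which it does by writing a marker and reading it at once. Thus $\mathcal S_2$ has a run if and only if $\mathcal S_7$ has one.

*Tree-width.* Consider the run of $\mathcal S_2$ obtained from the layout. Each operation of $\mathcal S_7$ gives $O(1)$ events, and we assign them the owner of its phase. The $O(1)$ remaining events go to the root. Each node then owns $O(ns)$ events.

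For $v$ other than the root, $D_v$ occupies $O(\ell s^2)$ intervals in each pass. No edge of $d$ leaves it, and exactly $n$ edges of $d'$ do. By Lemma 6, the tree-width is at most some explicit $k=O(ns+\ell s^2)=O(n\log^2n)$.

So $\mathcal S_2$ has a run of tree-width at most $k$ if the machine accepts, and no run at all otherwise. This proves hardness. An algorithm running in time $(|\mathcal S|+k)^{O(k^{1-\varepsilon})}$ would decide every language of $\mathrm{DTIME}(2^{O(n)})$ in time $2^{o(n)}$, contradicting the time hierarchy theorem. ∎

*Proof of Theorem 3.* Apply the same construction with one dummy letter in place of each configuration. We obtain a 2-queue graph of tree-width $O(\ell\log^2\ell)$. Ignoring the $O(1)$ extra events, the events owned by a node are connected, and are adjacent to those owned by its parent. So the graph has a $B_{2^\ell-1}$ minor and path-width at least $2^{\ell-1}$. The largest power of two $\ell$ allowed by $k$ is $\Omega(k/\log^2k)$, which gives the first bound.

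For the second bound, define $\eta(0,w)=\eta(i,1)=1$ and
$$\eta(i,w)=\eta(i-1,w-1)+\eta(i-1,w),$$
so that $\eta(i,w)\ge\binom i{w-1}$. We build a $(2i,1,w)$-layout of $B_{\eta(i,w)-1}$ in which nodes of equal depth appear in lexicographic order. The base cases have one node.

In the inductive step, lay out the nodes of depth less than $\eta(i-1,w-1)$ with parameters $(i-1,w-1)$. Then lay out the remaining subtrees, from left to right, with parameters $(i-1,w)$. These parts occupy disjoint intervals and can share their $2i-2$ colours. The edges between the parts take two new colours, one for left children and one for right children. A subtree rooted in the top part gains only one interval.

Take $i=\lfloor q/2\rfloor$ and $w=\lfloor(k-9)/12\rfloor$, and split each vertex into consecutive events, one per incident edge. This gives a $q$-queue graph. By Lemma 6, its tree-width is at most $3+6(2w+1)\le k$. Its path-width is at least $(\eta(i,w)-1)/2$. For $q\ge k^2$, we have $\eta(i,w)\ge(i/(w-1))^{w-1}\ge q^{(w-1)/2}$. ∎

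## 4 Bounding the path-width of systems with queues

With a stack, path-width is not bounded in terms of tree-width. Write $\mathsf w$ and $\mathsf r$ for the operations of one stack, and let
$$\tau_0=\mathsf w\,\mathsf r,\qquad \tau_{h+1}=\mathsf w\,\tau_h\,\tau_h\,\mathsf r .$$
The graph of $\tau_h$ is outerplanar, like every one-stack graph, so it has tree-width at most 2. Contracting its data edges exhibits a $B_h$ minor. We now show that queues admit no such family.

### 4.1 The second main result: tree-width bounds path-width

**Theorem 7.** *Let $G$ be a $q$-queue graph of tree-width at most $k$, where $q,k\ge1$. Then*
$$\mathsf{cw}(G)<(24k^2+36k+3)\,\big(2q(k+1)^2+3\big)^{k+1}.$$
*If $q=1$, then $\mathsf{cw}(G)\le10k+14$.*

Together with Theorem 3, this gives, for large $k$,
$$\mathsf P(1,k)=O(k),\qquad 2^{\Omega(k/\log^2k)}\le\mathsf P(2,k)\le2^{O(k\log k)},\qquad \mathsf P(q,k)=q^{\Theta(k)}\ \text{ for }q\ge k^2 .$$

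For the general bound, we show that large cutwidth produces many connected sets arching over one event. We then show that enough arches force two nested edges in the same queue. Throughout this section, fix an elimination tree of $G$ of width at most $k$ with connected cones.

#### 4.1.1 From large cutwidth to deep nests

**Lemma 8.** *Let $p\ge0$ and $t\ge1$, and let $X$ be a cone with $\mathsf{cw}(X)\ge p+12kt+3$. Then $X$ contains $t$ disjoint cones of cutwidth at least $p$, and a connected set that is disjoint from them and adjacent to each.*

*Proof.* Call a cone *heavy* if its cutwidth is at least $p$, and *light* otherwise. Let $\mathcal Y$ be the family of minimal heavy cones in $X$. They are disjoint and non-adjacent. Each consists of one vertex and some non-adjacent light cones, so it has cutwidth at most $p+2$. Suppose that the conclusion fails. Then every connected subset of $X$ is adjacent to fewer than $t$ members of $\mathcal Y$ disjoint from it.

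We first bound the cutwidth of a component $C$ of $X\setminus\bigcup\mathcal Y$. Let $R$ be the set of $v\in X$ such that $V_v$ is heavy and meets $C$. For $v\in R$, the cone $V_v$ is connected and meets both $C$ and $\bigcup\mathcal Y$. It therefore meets a member of $\mathcal Y$ adjacent to $C$, and by minimality it contains that member. Hence every antichain of $R$ has fewer than $t$ elements.

For $v\in R$, let $Q_v$ consist of the vertices of $C$ that equal $v$ or lie in a light cone rooted at a child of $v$. These sets partition $C$ and have cutwidth at most $p+2$. List them with ancestors first. At any stage, the unlisted vertices of $C$ are those in the cones of the topmost unlisted elements of $R$. These elements form an antichain, so at most $3kt$ edges join listed to unlisted vertices. Lemma 1 gives $\mathsf{cw}(C)\le p+2+6kt$.

Now list the members of $\mathcal Y$ and the components $C$, keeping the union $Z$ of the listed sets connected. Start with a member of $\mathcal Y$, and choose a component whenever an unlisted one is adjacent to $Z$.

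Consider an edge inside $X$ that leaves $Z$. It may enter an unlisted member of $\mathcal Y$, and fewer than $t$ of these are adjacent to $Z$. Otherwise it enters an unlisted component, and by our rule it comes from the most recently listed member of $\mathcal Y$. There are thus at most $3kt$ such edges. Lemma 1 gives $\mathsf{cw}(X)\le p+2+12kt$, a contradiction. ∎

**Definition 9.** An *$L$-nest* in a cone $X$ consists of cones $X=X_0\supset X_1\supset\dots\supset X_L$, a *centre* $x\in X_L$, and connected sets $A_j\subseteq X_j\setminus X_{j+1}$ for $0\le j<L$. Each $A_j$ must contain events $y_j<x<z_j$ such that the whole interval $[y_j,z_j]$ lies in $X_j$.

**Lemma 10.** *Let $\Delta=24k^2+36k+3$. Every cone $X$ with $\mathsf{cw}(X)\ge L\Delta$ has an $L$-nest.*

*Proof.* The case $L=0$ is trivial. Otherwise apply Lemma 8 with $p=(L-1)\Delta$ and $t=2k+3$, and let $Z$ be the resulting connected set. By induction, each of the $t$ cones has an $(L-1)$-nest.

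Since $X$ is a union of at most $k+1$ intervals, one of these intervals contains three centres $x_1<x_2<x_3$. Let $Y_1,Y_2,Y_3$ be their cones. Extend the nest of $Y_2$ by the outer cone $X$ and the set $A_0=Y_1\cup Z\cup Y_3$, with $y_0=x_1$ and $z_0=x_3$. ∎

#### 4.1.2 Queues exclude deep nests

**Lemma 11.** *Let $K=2q(k+1)^2+3$ and $L=K^{k+1}$. No cone of $G$ has an $L$-nest.*

*Proof.* Suppose that one does. We first find a scale at which the run enters and leaves the cones of the nest without oscillating.

Add a dummy event at each end of the run, belonging to no cone. For $0\le a<b\le L$, an *$(a,b)$-ascent* is an interval that starts outside $X_a$, ends in $X_b$, and has its interior in $X_a\setminus X_b$. *Descents* are defined symmetrically. Ascents and descents alternate and are equally many. Let $\alpha(a,b)$ be the number of ascents.

The centre lies in $X_b$, so $\alpha(a,b)\ge1$. The second event of an ascent starts a maximal interval of $X_a$, so $\alpha(a,b)\le k+1$. If $a\le a'<b'\le b$, then every $(a,b)$-ascent contains an $(a',b')$-ascent, and likewise for descents. Hence $\alpha(a',b')\ge\alpha(a,b)$.

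Start with the range $[0,L]$. Divide the current range into $K$ equal parts, and move to a part with larger $\alpha$ if there is one. We move at most $k$ times, so we end with integers $a_0<\dots<a_K$ such that
$$\alpha(a_{i-1},a_i)=\alpha(a_0,a_K)\qquad\text{for }1\le i\le K .$$
Call the ascents and descents for $(a_0,a_K)$ *large*, and those for any $(a_{i-1},a_i)$ *small*. By the equality above, every small ascent lies in a large ascent, and every small descent lies in a large descent.

Let $g(v)\in\{0,\dots,K+1\}$ be the number of indices $i$ with $v\in X_{a_i}$. Call $v$ *extreme* if $g(v)\in\{0,K+1\}$. The extreme events cut the run into segments. Each segment is a large ascent, or a large descent, or has the same value of $g$ at both ends.

If $g$ rises by at least 2 from one event to a later one, there is a small ascent between them. If it falls by at least 2, there is a small descent. This has two consequences.

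1. Every event with $2\le g\le K-1$ is interior to a large ascent or a large descent.
2. Suppose that $g(u')\ge g(u)+2$. If $u,u'$ lie in the same large ascent, then $u<u'$. If they lie in the same large descent, then $u'<u$.

Take an even $i$ with $2\le i\le K-1$, and put $j=a_{i-1}$. Then $g=i$ on $A_j$. The interval $[y_j,z_j]$ contains the centre, where $g=K+1$, and contains no event with $g=0$. By (1), $y_j$ therefore lies in a large ascent and $z_j$ in a large descent.

As $A_j$ is connected, (1) gives an edge $e_i$ within $A_j$ from the interior of a large ascent to the interior of a large descent. An extreme event lies between its ends, so $e_i$ is a data edge.

There are $q(k+1)^2+1$ choices of $i$. So two edges $e_i=\{u,v\}$ and $e_{i'}=\{u',v'\}$, with $i'\ge i+2$, share their queue, their ascent and their descent. Name the ends so that $u,u'$ are in the ascent. By (2), $u<u'$ and $v'<v$. Depending on whether the ascent or the descent comes first, we get $u<u'<v'<v$ or $v'<v<u<u'$. In both cases two edges of one queue are nested, a contradiction. ∎

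The set of all events is a cone, so Lemmas 10 and 11 prove the general bound of Theorem 7.

### 4.2 A single queue

The next two lemmas hold for the graph of any run of tree-width at most $k$. A *layering* is a partition of the events into non-empty intervals, called *layers*, such that every edge stays in one layer or joins consecutive layers.

**Lemma 12.** *If $G$ has a layering, then $\mathsf{cw}(G)\le6(k+1)+\max_W\mathsf{cw}(W)$, where $W$ ranges over unions of at most $2(k+2)$ consecutive layers.*

*Proof.* Divide the layers into groups of $k+2$ consecutive layers, the last group possibly smaller. Suppose that a full group contains $k+2$ disjoint paths from its first layer to its last. Each path meets each layer of the group. So the unions of one path and one layer are connected and pairwise intersect. By the Helly property of subtrees, some bag of an optimal tree decomposition meets all of them. But a bag has at most $k+1$ vertices, so it misses some path and some layer.

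By Menger's theorem, some set $Z_i$ of at most $k+1$ events thus separates the first layer from the last within the $i$-th full group. Let $U_i$ consist of all earlier groups, and of the events reachable from the first layer within the group while avoiding $Z_i$. Every edge leaving $U_i$ ends in $Z_i$, so there are at most $3(k+1)$ of them.

In the chain $\emptyset\subseteq U_1\subseteq U_2\subseteq\dots\subseteq V(G)$, each difference lies in two consecutive groups. Apply Lemma 1. ∎

A set $W$ is *aligned on $T$ rows* if it is a disjoint union of $T$ intervals, called *rows*, and there is a map $\xi\colon W\to\mathbb R$ that is strictly increasing on each row and takes equal values at the two ends of each data edge inside $W$.

**Lemma 13.** *If $W$ is aligned on $T$ rows, then $\mathsf{cw}(W)\le2T$.*

*Proof.* Sort $W$ by $\xi$, keeping the two ends of each data edge consecutive. A prefix contains an initial part of each row. So it is left by at most one data edge, $T$ successor edges inside rows, and $T-1$ successor edges between rows. ∎

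*Proof of Theorem 7 for $q=1$.* Scan the run, and start a new layer at each event that reads a message written in the current layer. No data edge stays in a layer. The first event of layer $i+2$ reads a message from layer $i+1$, so all messages from layer $i$ have been read before it. Thus every data edge joins consecutive layers.

Define $\xi$ layer by layer. Give each read the value of its write. These values increase along the layer, since data edges are not nested. Give the other events values that keep $\xi$ strictly increasing on the layer. Any $T$ consecutive layers are now aligned on $T$ rows. Lemmas 12 and 13 give $\mathsf{cw}(G)\le6(k+1)+4(k+2)=10k+14$. ∎

## 5 Application: deciding emptiness

**Theorem 14.** *With constants in binary and $k$ in unary, bounded emptiness of timed systems is in EXPTIME. Moreover:*

1. *with no stack and at most one queue, it is PSPACE-complete;*
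2. *with no stack and fixed $k$, it is PSPACE-complete, even if the number of queues is part of the input;*
3. *with two queues and $k$ in the input, or with one stack and any fixed $k\ge2$, it is EXPTIME-complete.*

We describe feasible runs by local conditions, and then check these conditions along an elimination tree.

### 5.1 A local description of feasible runs

The value of a clock or an age at an event $v$ is $\mathsf{ts}(v)-\mathsf{ts}(u)$, where the event $u$, called its *origin*, is determined by the run. So every constraint compares the difference of two time-stamps with a constant below $M$. We encode time-stamps so that these comparisons need only the order of the rationals.

A *stamp* is a tuple $\sigma=(a,a^+,r,\varphi)$, where $a<a^+$ and $\varphi$ are rationals and $r\in\{0,\dots,M-1\}$. The number $a$ names a period of $M$ time units, and $a^+$ names the next period. Fix a strictly increasing map $\iota\colon\mathbb Q\to(0,1)$, and let $o=r+\iota(\varphi)$ be the *offset* of $\sigma$. Define
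$$\delta(\sigma_1,\sigma_2)=\begin{cases}o_2-o_1&\text{if }a_1=a_2,\\ o_2-o_1+M&\text{if }a_1^+=a_2,\\ o_2-o_1-M&\text{if }a_1=a_2^+,\\ \pm\infty&\text{otherwise, with the sign of }a_2-a_1.\end{cases}$$
The pair $(\sigma_1,\sigma_2)$ is *coherent* if $a_1^+\le a_2$, or if $(a_1,a_1^+)=(a_2,a_2^+)$ and $o_1\le o_2$. Coherence, and comparisons of $\delta$ with integers, depend only on $r_1,r_2$ and the relative order of the rationals.

**Lemma 15.** *A run is feasible if and only if its events can be given stamps such that consecutive stamps are coherent and all constraints hold when differences are evaluated by $\delta$.*

*Proof.* Given $\mathsf{ts}$, take $a=\lfloor\mathsf{ts}/M\rfloor$, $a^+=a+1$ and $r=\lfloor\mathsf{ts}\rfloor\bmod M$. Choose the $\varphi$ in the same relative order as the fractional parts of $\mathsf{ts}$. This preserves all comparisons with constants below $M$.

Conversely, coherence implies that no period name lies strictly between some $a$ and its $a^+$. Renumber the period names as $0,1,2,\dots$ in increasing order, so that $a^+=a+1$ everywhere. Then $\mathsf{ts}=Ma+o$ is non-decreasing. When $\delta$ is finite, it equals the difference of the time-stamps. When it is infinite, that difference has the same sign and absolute value greater than $M$. ∎

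Label each event with its transition, its stamp and a rational *position*. The position of a message is that of the event that wrote it. Direct the edges forwards, and label an edge from $u$ with its kind and the position of $u$. In addition:

- A successor edge carries the stamp of $u$ and the situation after $u$. This consists of the control state, the stamp of the origin of each clock, the position of the last message read from each queue, and the position of the top message of each stack. A flag marks absent messages.
- A data edge carries the letter and the stamp of the origin of the age. For a stack, it also carries the position of the previous top message.

The *local condition* at a vertex $v$ requires the following.

1. The vertex has at most one incoming and one outgoing successor edge, and exactly the data edge, if any, that its transition prescribes.
2. Its transition starts in the incoming control state, or is initial if $v$ has no predecessor. It ends in a final state if $v$ has no successor.
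3. Its position exceeds those of the sources of its incoming edges. The stamps of its predecessor and of $v$ are coherent.
4. Its constraints hold when evaluated by $\delta$.
5. A message read from a queue has a larger position than the last one read from that queue. A message read from a stack has the position of the top.
6. The outgoing labels are the correct updates of the incoming ones.

By Lemma 15, the graph of a feasible run has such a labelling. Conversely, take a finite labelled graph that satisfies the local condition everywhere and has exactly one vertex without a predecessor. By (1) and (3), its successor edges form a single path and its data edges point forwards. By (5) and (6), the data edges obey the queue and stack disciplines. By Lemma 15, it is the graph of a feasible run.

Each label consists of a word of polynomial length and polynomially many rationals. The local condition can be checked in polynomial time from the words and the relative order of the rationals.

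### 5.2 Checking the description along an elimination tree

Take an elimination tree of width at most $k$, whose cones need not be connected. A node $v$ has at most $3k+3$ children, since the cone of each child has an edge to $v$ or to an outside neighbour of $V_v$.

The *summary* of $v$ lists the at most $3k$ edges leaving $V_v$. It records their directions, their words, the relative order of all their rationals, and their partition by outside endpoint into at most $k$ classes. One more bit tells whether $V_v$ contains the initial event. Summaries have polynomial size.

A summary is *compatible* with a list of at most $3k+3$ child summaries if there are a labelled vertex $v$ with its edges, and a joint order on the rationals involved, such that:

- the local condition holds at $v$;
- each edge of the parent summary is either an edge of $v$ or an edge of exactly one child summary;
- the other edges of $v$ are matched bijectively with the other edges of the child summaries;
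- directions, words, orders and partitions agree, with $v$ as a new outside endpoint for the children;
- the parent's bit is the sum of the children's bits, plus one if $v$ has no predecessor.

Compatibility is in NP. A *certificate* is a finite tree of compatible summaries whose root has no edges and has bit 1.

A feasible run with an elimination tree of width at most $k$ yields a certificate of that shape. Conversely, read a certificate from the root downwards. At each node, the density of $\mathbb Q$ lets us choose the new rationals in the prescribed order relative to those already chosen. This builds a correctly labelled graph together with an elimination tree of width at most $k$. So a certificate exists exactly when there is a feasible run of tree-width at most $k$.

To search for a certificate in polynomial space, we need one whose shape has small cutwidth. We use the Dealternation Lemma of Bojańczyk and Pilipczuk, which builds on [7]. A *factor* of a rooted tree is either a union of cones rooted at siblings, or a cone minus such a union rooted strictly below its root.

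**Lemma 16** ([8], Dealternation Lemma, part (D1), for path decompositions). *There is a polynomial $f$ with the following property. Let $v_1,\dots,v_N$ order the vertices of a connected graph so that every prefix has at most $b$ outside neighbours. Then the graph has an elimination tree of optimal width in which every prefix is a disjoint union of at most $f(b)$ factors.*

This is the statement of [8] applied to the decomposition whose $i$-th bag consists of $v_i$ and the outside neighbours of $\{v_1,\dots,v_i\}$, rooted at the last bag.

*Proof of Theorem 14.* An alternating machine can guess a certificate from the root downwards, branching universally over the children. It uses polynomial space, so the problem is in EXPTIME [9].

In cases 1 and 2, Theorem 7 bounds the cutwidth of every run of tree-width at most $k$ by a number $b$ that is polynomial in the input. Given a feasible such run, take the elimination tree of Lemma 16. Each factor is left by at most $3k+4$ tree edges. So there is a certificate whose underlying tree has cutwidth at most $(3k+4)f(b)$.

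A nondeterministic machine guesses the nodes of this certificate one at a time, each with its summary and those of its children, and checks compatibility. It stores only the tree edges of which exactly one end has been guessed, each with its direction and the summary of its lower end. It allows at most $(3k+4)f(b)$ stored edges. It accepts when none remains and exactly one node, with the required summary, has been declared the root.

Every other node then has exactly one parent. So the descendants of the root form a certificate, and the machine is sound. It uses polynomial space, and Savitch's theorem gives membership in PSPACE.

PSPACE-hardness holds for timed automata [6], whose graphs are paths. EXPTIME-hardness with one stack is known [1], and these graphs have tree-width at most 2. EXPTIME-hardness with two queues is Theorem 2. ∎

For untimed systems with two queues there are only $(|\mathcal S|+k)^{O(k)}$ summaries, and with connected cones a node has at most three children. A fixed-point computation then decides bounded emptiness in time $(|\mathcal S|+k)^{O(k)}$. The exponent in Theorem 2 is therefore nearly tight.

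## 6 Extension: punctual systems

Call a system *punctual* if it satisfies the following conditions.

- Some clock is reset by every transition and checked to be positive by every transition but the first.
- Every message is written with age 0, and every read checks that the age equals a constant. This constant may depend on the transition.

Delay lines and fixed time-outs are natural examples of the second condition.

**Theorem 17.** *In a punctual system with any number of stacks and queues, every feasible run of tree-width at most $k$ has cutwidth $O(k\log(2kM))$. Bounded emptiness of punctual systems is PSPACE-complete, with constants in binary and $k$ in unary.*

*Proof.* Fix a time-stamping that witnesses feasibility. It is strictly increasing, and each data edge spans an integer duration below $M$. Grouping the events by $\lfloor\mathsf{ts}/M\rfloor$ gives a layering. By Lemma 12, it suffices to bound $\mathsf{cw}(W)$ for a union $W$ of at most $2(k+2)$ consecutive layers.

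Group $W$ into rows by $\lfloor\mathsf{ts}\rfloor$, and let $\xi$ be the fractional part of $\mathsf{ts}$. Then $W$ is aligned on $T\le2(k+2)M$ rows. Mark the first event of each row. If a union $U$ of at most $2k+2$ intervals has no marked event, then each of these intervals meets at most one row. Lemma 13 then gives $\mathsf{cw}(U\cap W)\le4k+4$.

Fix an elimination tree of width at most $k$. Let $c(\mu)$ be the largest value of $\mathsf{cw}(X\cap W)$ over cones $X$ with at most $\mu$ marked events, or 0 if there is no such cone. We have $c(0)\le4k+4$.

For $\mu\ge1$, descend from the root of $X$ to a leaf, always choosing a child whose cone has the most marks. This path cuts $X$ into pieces. Each piece consists of a vertex of the path and the cones of its other children, and each of these cones has at most $\mu/2$ marks.

Merge each maximal sequence of consecutive unmarked pieces. A merged piece is a cone or a difference of two cones, so it is a union of at most $2k+2$ intervals. Every suffix of the sequence of pieces is a cone. Lemma 1 gives
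$$c(\mu)\le6k+\max\{4k+4,\ 3+c(\lfloor\mu/2\rfloor)\}.$$
Hence $\mathsf{cw}(W)\le c(T)=O(k\log(2kM))$.

This bound is polynomial in the input, so the algorithm of Section 5 runs in polynomial space. Hardness follows from [6], where time is strictly increasing. ∎

Both conditions are needed, unless PSPACE equals EXPTIME. If either is dropped, the reduction of Theorem 2 applies: one can place all events at the same instant, or leave the ages unchecked. The factor $\log M$ is also needed. The sequence $\tau_h$ of Section 4, with one event per time unit, can be executed by a punctual system with $M=2^{h+2}$, and it has tree-width at most 2 and path-width at least $h/2$.

## 7 Conclusion

For every fixed choice of stacks and queues, we have determined whether the exponential-time bound of [3] can be lowered to polynomial space, assuming that PSPACE differs from EXPTIME. It can be lowered exactly when there is no stack, and either there is at most one queue or $k$ is fixed. These are also the cases in which the path-width of runs of tree-width $k$ is polynomially bounded.

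One quantitative gap remains. We place $\log\mathsf P(2,k)$ between $\Omega(k/\log^2k)$ and $O(k\log k)$, and do not know its exact order.
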